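# Exact Policy Regret for Embedding Model Routing: Minimax Rates without Linearization

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommendation system with $M$ embedding models must decide, query by query, which one to call. Dai, Golrezaei and Jaillet (2026) cast this as a contextual bandit with rank-$s$ experts. They proved an $\mathcal O(s\sqrt{MT\log d_q})$ bound against log-quadratic routing policies, for $T$ rounds and $d_q$-dimensional queries. Their bound concerns a linearized surrogate, and they left open both the exact policy regret and the necessity of the factor $s$.

We determine the exact minimax regret up to absolute constants. For their nuclear-norm comparator class it is $\Theta(\min\{T,sM\sqrt T\})$ whenever $s\ge\log M$. For the low-rank class that motivates it, it is $\Theta(\min\{T,\sqrt{sMT}\})$, which is below the earlier bound on the surrogate. The upper bounds hold in every dimension, against adaptive queries, and with no penalty for misspecification. They rest on an identity that writes a softmax policy as a Gaussian scale mixture of other policies. We also show that the matrices generated by the routing model lie in the unit Frobenius ball. Against this ball we attain the optimal exact regret $\mathcal O(\sqrt{MT})$ in polynomial time, without knowing $s$.

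## 1 Introduction

Different embedding models are good at different queries, and calling all of them is expensive. A router therefore has to learn from the one model it calls in each round. Dai, Golrezaei and Jaillet (2026), henceforth DGJ, showed that each model's expected reward is approximately a low-rank quadratic form in the query. This led them to the *log-quadratic* policies $\pi(m\mid q)\propto\exp(q^\top W_mq)$. Their main theorem (DGJ, Theorem 3) gives Hypentropy Policy Gradient (HPG) a *linearized* regret of $\mathcal O(s\sqrt{MT\log d_q})$ against parameters with $\|W_m\|_*\le2s$.

Linearized regret measures stationarity. It can be zero while the learner loses reward at a linear rate (Appendix A.2). This paper asks: ***How much reward must an online router lose to the best log-quadratic policy when the query dimension is arbitrarily large?***

**Exact Regret (Sections 4.1 and 4.2).** We introduce Deconvolved Exponential Weights (DEW). Against matrices with Frobenius norm at most $b$ and spectral norm at most $c$, its exact regret is
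$$\mathcal O\Big(b\sqrt{\min\{M,e^{2c}\}\,MT}\Big).$$
There is no factor of $\log d_q$, $\log T$ or $\log M$, and no assumption is added to the model of DGJ. The same proof covers log-linear policies, for which DGJ also list an exact guarantee as open.

**Optimality (Section 4.3).** Our lower bounds match up to constants for the low-rank class, and for the nuclear-norm class once $s\ge\log M$. For the latter class the factor $s$ is necessary, and no algorithm attains the rate $s\sqrt{MT\log d_q}$ for the exact regret.

**Computation (Section 5).** DEW is not computationally efficient. A second algorithm runs in polynomial time and has exact regret $\mathcal O(\sqrt{MT})$ against a class containing the matrices that DGJ derive from the routing model. For the larger classes, a polynomial-time algorithm with the guarantees of DEW would refute a standard conjecture on noisy $k$-XOR.

### 1.1 Related Literature

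**Model Routing and Policy Gradient.** DGJ is the closest work, and we know of no later improvement of its main theorem. The analysis of log-linear policies by Agarwal et al. (2021) has a transfer error that accumulates linearly in $T$. The recent $\sqrt T$ bounds of Levy and Mansour (2026) and Banihashem and Hajiaghayi (2026) are stated for finite classes.

**Contextual Bandits with Infinite Classes.** EXP4 (Auer et al., 2002) on a net of the parameter space pays a polynomial in $d_q$. Foster and Krishnamurthy (2018) remove the dimension by chaining, and obtain margin regret of order $T^{2/3}$ for norm-bounded linear scores. DEW is a version of EXP4. Its variance bound uses the agreement among experts, as in McMahan and Streeter (2009) and Eldowa et al. (2024). Its optimistic correction is in the spirit of Beygelzimer et al. (2011).

**Gaussian Priors and Deconvolution.** Comparing a Gaussian prior with its translate is a classical source of dimension-free bounds (Langford and Shawe-Taylor, 2002). It is also known that the bias caused by Laplace noise can be removed by subtracting a second derivative (Stefanski and Carroll, 1990; Calmon et al., 2025). We show that such a correction keeps softmax inside the simplex, at a noise level independent of $M$.

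**Lower Bounds for Expert Advice.** Ito (2024) and Chase, Ito and Mehalel (2025) obtain tight bounds for finite classes by making a good group of arms hard to detect. The latter use an adaptive adversary to stop the learner from exploiting the current advice. We follow this plan, with a different adversary and a signal that log-quadratic policies can express. Adversaries that withdraw an advantage from a heavily explored action also appear in Bacchiocchi, Cesari and Colomboni (2026).

**Improper Learning with Kernels.** Our efficient algorithm uses an inverse-polynomial kernel. Shalev-Shwartz, Shamir and Sridharan (2011) used such a kernel for sigmoids, and Beygelzimer et al. (2019) for separable bandit classification. We combine it with the constraint reduction of Cutkosky and Orabona (2018). Deriving hardness of learning from random XOR follows Daniely (2016).

## 2 Setup: Routing among Low-Rank Experts

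**Notations.** We write $\mathbb S^d$ for the symmetric $d\times d$ matrices, and $\|\cdot\|_2,\|\cdot\|_F,\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The simplex over $[M]=\{1,\dots,M\}$ is $\triangle$. Logarithms are natural, and $\mathcal O,\Omega,\Theta$ hide only absolute constants. Throughout, $M\ge2$ and $s\ge1$ are integers.

### 2.1 Rewards and Embedding Models

We use the model of DGJ. Queries $q\in\mathbb R^{d_q}$ and items $a\in\mathcal A\subseteq\mathbb R^{d_a}$ have norm at most one. The mean reward and the recommendation distribution of model $m$ are
$$r(q,a)=a^\top\Psi^*q+\nu(q,a),\qquad \xi_m(a\mid q)\propto\exp\big(a^\top\Psi_mq+\mu_m(q,a)\big).$$
Here $\|\Psi^*\|_2\le1$, $\|\Psi_m\|_2\le\rho\le1$, $\operatorname{rank}\Psi_m\le s$, and $|\nu|,|\mu_m|\le\epsilon<1$. These objects are fixed before play and hidden from the learner. Let $R_m(q)=\mathbb E_{a\sim\xi_m(\cdot\mid q)}\,r(q,a)$ and $R(q)=(R_m(q))_{m\in[M]}$.

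### 2.2 Protocol and Two Notions of Regret

In round $t$, an adaptive adversary picks $q_t$. The learner maps its observations so far to $p_t\in\triangle$ and draws $m_t\sim p_t$. It then sees an item $a_t\sim\xi_{m_t}(\cdot\mid q_t)$ and a reward $r_t$, which is $r(q_t,a_t)$ plus centered, conditionally 1-sub-Gaussian noise.

Let $\mathbb E_t$ condition on the past and on $q_t$. Our upper bounds use only these consequences of the model:
$$\mathbb E_t[r_t\mid m_t]=R_{m_t}(q_t),\qquad \mathbb E_t[r_t^2\mid m_t]\le5,\qquad |R_m(q)|\le2.\tag{1}$$

A parameter $\mathbf W=(W_1,\dots,W_M)\in(\mathbb S^{d_q})^M$ defines the policy $\pi_{\mathbf W}(m\mid q)\propto\exp(q^\top W_mq)$. The **exact policy regret** against a parameter set $\mathbb W$ is
$$\mathfrak R_T(\mathbb W)=\sup_{\mathbf W\in\mathbb W}\mathbb E\sum_{t=1}^T\big\langle\pi_{\mathbf W}(q_t)-p_t,\;R(q_t)\big\rangle .$$
It never exceeds $4T$. Put $\mathcal L_t(\mathbf W)=-\langle\pi_{\mathbf W}(q_t),R(q_t)\rangle$. For a learner that plays $p_t=\pi_{\mathbf W_t}(q_t)$, the **linearized regret** is
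$$\widetilde{\mathfrak R}_T(\mathbb W)=\sup_{\mathbf W\in\mathbb W}\mathbb E\sum_{t=1}^T\big\langle\nabla\mathcal L_t(\mathbf W_t),\;\mathbf W_t-\mathbf W\big\rangle_F .$$

## 3 Comparator Classes: Norm, Rank, and Temperature

Let $\Sigma_{\mathcal A}$ be the covariance of a uniformly random item, and let $W_m^*$ be the symmetric part of $(\Psi^*)^\top\Sigma_{\mathcal A}\Psi_m$. DGJ (Proposition 1) show that $R_m(q)$ equals $q^\top W_m^*q$, up to a term common to all models and an error $\mathcal O(\epsilon+\rho^2)$. They bound $\|W_m^*\|_*$ by $2s\rho$. The factor $2s$ can be removed (Appendix A.1).

**Proposition 1 (Reward Matrices Lie in the Unit Ball).** *For every $m$, $\operatorname{rank}W_m^*\le2s$ and $\|W_m^*\|_F\le\|W_m^*\|_*\le\rho\le1$.*

We consider the following sets, with each constraint imposed for all $m$:
$$\begin{aligned}
\mathbb W(b,c)&=\{\mathbf W:\|W_m\|_F\le b,\ \|W_m\|_2\le c\},\\
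\mathbb W_{\rm nuc}&=\{\mathbf W:\|W_m\|_*\le2s\}\subseteq\mathbb W(2s,2s),\\
\mathbb W_{\rm rank}&=\{\mathbf W:\operatorname{rank}W_m\le2s,\ \|W_m\|_2\le1\}\subseteq\mathbb W(\sqrt{2s},1),\\
\mathbb W_{\rm unit}&=\{\mathbf W:\|W_m\|_F\le1\}=\mathbb W(1,1).
\end{aligned}$$

The comparator class of DGJ's main theorem is $\mathbb W_{\rm nuc}$, which they use as a convex relaxation of $\mathbb W_{\rm rank}$. All three named classes contain $\mathbf W^*$. Policies in the last two stay within a factor $e^2$ of uniform routing. The class $\mathbb W_{\rm nuc}$ also contains sharper routers, including $\lambda\mathbf W^*$ for every inverse temperature $\lambda\in[0,2s]$.

**Table 1: Comparison between regret guarantees.** Constants and the minimum with $T$ are omitted.

| Class | Regret | Upper bound | Lower bound | Time per round |
|---|---|---|---|---|
| $\mathbb W_{\rm nuc}$ (DGJ) | linearized | $s\sqrt{MT\log d_q}$ | none | $d_q^2M$ |
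| $\mathbb W_{\rm nuc}$ | linearized | $s\sqrt{MT}$ | none | $d_q^2M$ |
| $\mathbb W_{\rm nuc}$, $s\ge\log M$ | **exact** | $sM\sqrt T$ | $sM\sqrt T$ | inefficient |
| $\mathbb W_{\rm rank}$ | **exact** | $\sqrt{sMT}$ | $\sqrt{sMT}$ | inefficient |
| $\mathbb W_{\rm unit}$ | **exact** | $\sqrt{MT}$ | $\sqrt{MT}$ | $T(d_q+M)+M\log M$ |

## 4 Deconvolved Exponential Weights (DEW) for Model Routing

Exponential weights with a Gaussian prior of variance $u$ competes with the Gaussian centered at $\mathbf W$. The price is the relative entropy $\sum_m\|W_m\|_F^2/(2u)$, which does not involve $d_q$. However, averaging softmax policies over that Gaussian does not give $\pi_{\mathbf W}$, and the bias is paid in every round. Shrinking $u$ with $T$ reduces the bias but destroys the $\sqrt T$ rate. We instead change the experts so that the bias is zero.

### 4.1 Softmax as a Gaussian Scale Mixture

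Fix an even, smooth probability density $\varphi$ supported on $[-1,1]$. Given $c>0$, let $\psi$ be the convolution of $\varphi$ with the map that clips a real number to $[-c-1,c+1]$. Then $\psi(x)=x$ on $[-c,c]$ and $|\psi|\le c+1$. Define the clipped softmax $S:\mathbb R^M\to\triangle$ by
$$S_m(f)=\frac{e^{\psi(f_m)}}{\sum_{l}e^{\psi(f_l)}} .$$
Let $\mathsf L=\sum_{i=1}^M\partial_i^2$ be the Laplacian. For a constant $\gamma>0$, the expert indexed by $\mathbf V\in(\mathbb S^{d_q})^M$ is
$$h_{\mathbf V}(q)=\Big[\Big(I-\frac{\|q\|^4}{2\gamma}\,\mathsf L\Big)^2S\Big]\big(q^\top V_1q,\dots,q^\top V_Mq\big).\tag{2}$$

Let $\mathbf Z$ be a standard Gaussian element of $(\mathbb S^{d_q})^M$ for the Frobenius inner product. Independently, let $U$ be the sum of two independent exponential variables of rate $\gamma$.

**Lemma 2 (Deconvolution).** *There is an absolute constant $\gamma$ such that the following hold for all $M$, $d_q$, $c$ and all queries $q$, with $\kappa=\min\{M,e^{2c}\}$.*

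1. *For every $\mathbf V$, we have $h_{\mathbf V}(q)\in\triangle$ and $0<h_{\mathbf V}(m\mid q)\le12\kappa/M$ for all $m$.*
2. *If $\|W_m\|_2\le c$ for all $m$, then $\pi_{\mathbf W}(q)=\mathbb E\,h_{\mathbf W+\sqrt U\mathbf Z}(q)$.*

Each factor of the operator in (2) undoes one exponential variable. We use two because the relative entropy is controlled by $\mathbb E[1/U]$, which is infinite for a single exponential.

### 4.2 Reward Estimation and Policy Regret Bound

Rewards are signed and unbounded, so we truncate the importance-weighted estimates. A bonus compensates for the truncation without a logarithmic loss.

> **Algorithm 1: Deconvolved Exponential Weights (DEW)**
>
> **Input:** radius $c$ and learning rate $\eta\le2/5$. Let $P_1$ be the law of $\sqrt U\mathbf Z$.
>
> For $t=1,\dots,T$:
> 1. Observe $q_t$ and set $p_t=\int h_{\mathbf V}(q_t)\,P_t(d\mathbf V)$. Draw $m_t\sim p_t$ and observe $r_t$.
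> 2. Define
> $$X_t(\mathbf V)=\frac{\eta\,r_t\,h_{\mathbf V}(m_t\mid q_t)}{p_{t,m_t}},\qquad v_t(\mathbf V)=\sum_m\frac{h_{\mathbf V}(m\mid q_t)^2}{p_{t,m}} .$$
> 3. Set $G_t=\min\{X_t,1\}+\min\{\tfrac54\eta^2v_t,1\}$ and $P_{t+1}(d\mathbf V)\propto e^{G_t(\mathbf V)}P_t(d\mathbf V)$.

**Theorem 3 (Exact Regret Bound).** *Let $b,c>0$ and $\kappa=\min\{M,e^{2c}\}$. With $\eta=\min\{2/5,\,b\sqrt{M/(\kappa T)}\}$, DEW guarantees*
$$\mathfrak R_T(\mathbb W(b,c))=\mathcal O\big(b\sqrt{\kappa MT}\big).$$
*In particular, the corresponding choices of $(b,c)$ give*
$$\mathfrak R_T(\mathbb W_{\rm rank})=\mathcal O\big(\sqrt{sMT}\big),\qquad \mathfrak R_T(\mathbb W_{\rm nuc})=\mathcal O\Big(s\sqrt{\min\{M,e^{4s}\}\,MT}\Big).$$

Lemma 2 and Theorem 3 are proved in Appendix B. The proof has two further consequences.

**Unknown Rank.** DEW tuned with $b=c=1$ has exact regret $\mathcal O(s\sqrt{MT})$ against $\mathbb W_{\rm rank}$, simultaneously for all $s$.

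**Log-Linear Policies.** The proof uses only that scores have the form $\langle W_m,x(q)\rangle$ with $\|x(q)\|\le1$. Take $x(q)=q$ and replace $\|q\|^4$ by $\|q\|^2$ in (2). This gives exact regret $\mathcal O(b\sqrt{\min\{M,e^{2b}\}MT})$ against log-linear policies whose weight vectors have norm at most $b$.

### 4.3 Matching Lower Bound

**Theorem 4 (Lower Bound).** *Let $d_q\ge M+2s^2+2$ and $T\ge1$. For every learner, each of the following holds on some instance of Section 2:*
$$\begin{aligned}
\mathfrak R_T(\mathbb W_{\rm unit})&=\Omega\big(\min\{T,\sqrt{MT}\}\big),\\
\mathfrak R_T(\mathbb W_{\rm rank})&=\Omega\big(\min\{T,\sqrt{sMT}\}\big),\\
\mathfrak R_T(\mathbb W_{\rm nuc})&=\Omega\Big(\min\Big\{T,\;s\sqrt{\min\{M,e^{s}\}\,MT}\Big\}\Big).
\end{aligned}$$

The proof is in Appendix C. Half of the models each hide a rank-one sign pattern on an unknown type of query. A log-quadratic policy profits from this pattern through the curvature of softmax. The adversary switches off a model's signal whenever the learner gives that model probability much above $1/M$. Exploration therefore cannot be concentrated, and the patterns stay undetectable for all $T$ rounds.

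The hard instances have $\Psi_m=0$. Their signal is carried by a misspecification $\epsilon$ whose order is the lower bound divided by $T$. Thus $s$ enters through the comparator class, as it does in DGJ's theorem.

**Corollary 5 (Minimax Rates).** *Let $d_q\ge M+2s^2+2$. The minimax exact regret against $\mathbb W_{\rm rank}$ is $\Theta(\min\{T,\sqrt{sMT}\})$. If $s\ge\log M$, the minimax exact regret against $\mathbb W_{\rm nuc}$ is $\Theta(\min\{T,sM\sqrt T\})$.*

For example, take $s=\lceil\log M\rceil$, $d_q=M+2s^2+2$ and $T\ge s^2M^2$. The minimax exact regret against $\mathbb W_{\rm nuc}$ then exceeds $s\sqrt{MT\log d_q}$ by a factor $\Omega(\sqrt{M/\log M})$.

## 5 Efficient Implementation and Its Limits

### 5.1 Polynomial-Time and Parameter-Free Routing

By Proposition 1, competing with $\mathbb W_{\rm unit}$ suffices to compete with $\pi_{\mathbf W^*}$. On this ball, the routing *probabilities* are linear functions of small norm in the feature space of the kernel
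$$\mathsf k(q,q')=\big(1-\langle q,q'\rangle^2/\varrho^2\big)^{-1},\qquad\varrho=1.05 .$$
The expected reward is linear in that space, so gradient ascent controls the exact regret.

> **Algorithm 2: Lifted Policy Gradient (LPG)**
>
> Let $\eta=M^{-3/2}T^{-1/2}$ and $\triangle_0=\{p\in\triangle:p_m\ge e^{-2}/M\text{ for all }m\}$.
>
> For $t=1,\dots,T$:
> 1. Observe $q_t$ and compute $z_t=\eta\sum_{\tau<t}\mathsf k(q_\tau,q_t)\,g_\tau\in\mathbb R^M$.
> 2. Let $p_t$ be the Euclidean projection of $z_t$ onto $\triangle_0$. Draw $m_t\sim p_t$ and observe $r_t$.
> 3. Let $n_t=(z_t-p_t)/\|z_t-p_t\|$, or $n_t=0$ if $z_t=p_t$. Set $g_t=(r_t/p_{t,m_t})\,e_{m_t}-2\sqrt M\,n_t$.

**Theorem 6 (Efficient Exact Regret).** *LPG guarantees $\mathfrak R_T(\mathbb W_{\rm unit})=\mathcal O(\sqrt{MT})$. It does not use $s$, and round $t$ takes $\mathcal O(t(d_q+M)+M\log M)$ operations.*

This rate is optimal by Theorem 4.

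### 5.2 Larger Classes

At the computational cost of HPG, the linearized bound can itself be sharpened. The gradient estimates have rank one, so ordinary online gradient descent (Zinkevich, 2003) already avoids the dimension.

**Proposition 7 (Linearized Regret).** *Projected gradient descent takes $\mathcal O(d_q^2M)$ time per round and guarantees $\widetilde{\mathfrak R}_T(\mathbb W(b,c))\le b\sqrt{10MT}$. This is $\mathcal O(s\sqrt{MT})$ for $\mathbb W_{\rm nuc}$ and $\mathcal O(\sqrt{sMT})$ for $\mathbb W_{\rm rank}$.*

For the exact regret there is a computational obstacle. In *noisy $k$-XOR*, one receives independent pairs $(I,y)$, where $I$ is a uniformly random $k$-subset of $[n]$ and $y$ is a sign. In the null case $y$ is a fair sign independent of $I$. In the planted case $\mathbb E[y\mid I]=\frac12\prod_{i\in I}w_i$ for a uniformly random hidden $w\in\{\pm1\}^n$. It is conjectured that the number of samples needed by a polynomial-time test has an exponent that grows with $k$ (Feige, 2002; Alekhnovich, 2003; see Mao, 2026).

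**Proposition 8 (Conditional Hardness).** *Suppose that, for $M=2$ and some constant $C\ge1$, a learner running in time $\mathrm{poly}(s,d_q,T)$ guarantees $\mathfrak R_T(\mathbb W_{\rm rank})\le(sd_q)^CT^{1-1/C}$. Then there is a constant $C'$ such that, for every fixed $k$, a polynomial-time test distinguishes the two cases of noisy $k$-XOR from $n^{C'}$ samples, with advantage bounded away from zero.*

This also applies to $\mathbb W_{\rm nuc}\supseteq\mathbb W_{\rm rank}$. All proofs for this section are in Appendix D.

## 6 Conclusion and Future Research

Exact policy regret of order $\sqrt T$ is achievable for embedding model routing with no dependence on the query dimension. The optimal rate is $\sqrt{sMT}$ for low-rank comparators, and $sM\sqrt T$ for the nuclear-norm class when $s\ge\log M$. Against the unit ball, the optimal rate $\sqrt{MT}$ is attainable in polynomial time.

Two questions remain. For $\mathbb W_{\rm nuc}$ with $s<\log M$, our bounds agree only up to the constant in the exponent of $e^{\Theta(s)}$. Also, our lower bounds for large $M$ use adaptive queries, and we have not determined the rates against an oblivious adversary.

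# Technical Appendices

Symbols introduced within a proof are local to it.

## A More Discussions on Comparator Classes and Regret Notions

### A.1 Norm of the Reward Matrices (Proposition 1)

Items have norm at most one, so $\|\Sigma_{\mathcal A}\|_*=\operatorname{Tr}\Sigma_{\mathcal A}\le1$. Hence
$$\|(\Psi^*)^\top\Sigma_{\mathcal A}\Psi_m\|_*\le\|\Psi^*\|_2\,\|\Sigma_{\mathcal A}\|_*\,\|\Psi_m\|_2\le\rho .$$
This matrix has rank at most $s$. Taking its symmetric part at most doubles the rank and does not increase the nuclear norm. ∎

### A.2 Zero Linearized Regret with Linear Exact Regret

Let $M=2$, $d_q=1$, and let $T$ be even. Alternate between a query with $q^2=1$ and $R_1-R_2=-\delta$, and a query with $q^2=\frac12$ and $R_1-R_2=2\delta$. For small $\delta>0$, these rewards arise from the items $\pm1$ with $\Psi^*=1$, $\Psi_m=0$ and a suitable $\mu_1$.

At $\mathbf W=0$ the gradients of two consecutive rounds cancel, so the learner $\mathbf W_t\equiv0$ has zero linearized regret. Write $\operatorname{sig}(x)=1/(1+e^{-x})$. In every pair of rounds, the comparator $(W_1,W_2)=(1,0)$ beats this learner by
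$$2\delta\big(\operatorname{sig}(\tfrac12)-\tfrac12\big)-\delta\big(\operatorname{sig}(1)-\tfrac12\big)>0.013\,\delta .$$

## B Omitted Proofs for Deconvolved Exponential Weights

### B.1 Deconvolution (Lemma 2)

**Derivative Bounds.** For $k\ge1$, the derivative $\psi^{(k)}$ is the convolution of an indicator function with $\varphi^{(k-1)}$. So $|\psi^{(k)}|\le\|\varphi^{(k-1)}\|_{L^1}$, whatever the value of $c$. By the chain rule, there is an absolute constant $A\ge1$ such that $g=e^\psi$ satisfies $|g^{(k)}|\le A^kg$ for $0\le k\le4$.

Put $S_{i,k}(f)=g^{(k)}(f_i)/\sum_lg(f_l)$. Then $S_{i,0}=S_i$, $|S_{i,k}|\le A^kS_i$, and
$$\partial_jS_{i,k}=\mathbb 1[i=j]\,S_{i,k+1}-S_{i,k}\,S_{j,1}.$$
By induction on $r\le4$, the derivative $\partial_{j_1}\cdots\partial_{j_r}S_m$ is a signed sum of at most $2^rr!$ products with the following properties:

- each product has at most $r+1$ factors $S_{i,k}$;
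- the second indices of its factors sum to $r$;
- each of $m,j_1,\dots,j_r$ occurs among the first indices.

Since $S_i\le1$, it follows that
$$|\partial_{j_1}\cdots\partial_{j_r}S_m|\le2^rr!\,A^r\prod_{i\in\{m,j_1,\dots,j_r\}}S_i,\tag{3}$$
where the product is over distinct indices.

Sum (3) over the terms $\partial_i^2$ of $\mathsf L$. The products add up to $S_m+\sum_{i\ne m}S_iS_m\le2S_m$. For the terms $\partial_i^2\partial_j^2$ of $\mathsf L^2$, there are five cases: $i=j=m$; $i=m\ne j$; $j=m\ne i$; $i=j\ne m$; and $i,j,m$ distinct. In each case the products add up to at most $S_m$. Therefore
$$|\mathsf LS_m|\le16A^2S_m,\qquad|\mathsf L^2S_m|\le1920A^4S_m .$$

**Part 1.** Set $\gamma=64A^2$ and $\theta=\|q\|^4\in[0,1]$. Let
$$H=\Big(I-\frac\theta{2\gamma}\mathsf L\Big)^2S=S-\frac\theta\gamma\mathsf LS+\frac{\theta^2}{4\gamma^2}\mathsf L^2S .$$
Then $|H_m-S_m|\le(\frac14+\frac{480}{4096})S_m\le\frac12S_m$. Also $\sum_mH_m=1$, because $\mathsf L$ annihilates the constant $\sum_mS_m$. Finally, $S_m\le\min\{1,e^{2c+2}/M\}\le e^2\kappa/M$. Hence $0<H_m\le\frac32e^2\kappa/M\le12\kappa/M$.

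**Part 2.** Let $F:\mathbb R^M\to\mathbb R$ be smooth, with bounded derivatives of orders $0,1,2$. Let $Z\sim N(0,I_M)$ and $w(u)=\mathbb EF(f+\sqrt{\theta u}\,Z)$. The heat equation gives $w'(u)=\frac\theta2\mathbb E\,\mathsf LF(f+\sqrt{\theta u}\,Z)$. For an independent exponential variable $U_1$ of rate $\gamma$, we get
$$\mathbb E\Big[\Big(I-\frac\theta{2\gamma}\mathsf L\Big)F\Big]\big(f+\sqrt{\theta U_1}\,Z\big)=\int_0^\infty e^{-\gamma u}\big(\gamma w(u)-w'(u)\big)\,du=w(0)=F(f).\tag{4}$$
By (3), we may apply (4) first to $F=(I-\frac\theta{2\gamma}\mathsf L)S_m$ and then to $F=S_m$, with independent noises. The conditional variances add, so $\mathbb EH(f+\sqrt{\theta U}Z)=S(f)$.

The vector $(q^\top Z_mq)_m$ has law $N(0,\theta I_M)$, since $\|qq^\top\|_F^2=\theta$. With $f_m=q^\top W_mq$, we obtain $\mathbb E\,h_{\mathbf W+\sqrt U\mathbf Z}(q)=S(f)$. Since $|f_m|\le c$, we have $S(f)=\pi_{\mathbf W}(q)$. ∎

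### B.2 Exact Policy Regret Bound (Theorem 3)

**One Round.** Fix $\mathbf V$. By (1),
$$\mathbb E_tX_t=\eta\langle h_{\mathbf V}(q_t),R(q_t)\rangle,\qquad\mathbb E_tX_t^2\le5\eta^2v_t,\qquad\mathbb E_t|X_t|\le\sqrt5\,\eta\le1 .$$
Let $\beta_t=\min\{\frac54\eta^2v_t,1\}$ be the bonus. Since $(x-1)_+\le\min\{x^2/4,|x|\}$, we have $\mathbb E_t(X_t-1)_+\le\beta_t$. Therefore
$$\mathbb E_tG_t(\mathbf V)\ge\eta\langle h_{\mathbf V}(q_t),R(q_t)\rangle.\tag{5}$$

Next, $e^{\min\{x,1\}}\le1+x+x^2$ for all real $x$, and $e^\beta-1\le(e-1)\beta$ for $\beta\in[0,1]$. So
$$e^{G_t}\le e^{\min\{X_t,1\}}+e(e^{\beta_t}-1)\le1+X_t+X_t^2+6\eta^2v_t .$$
Part 1 of Lemma 2 and the definition of $p_t$ give $\int v_t\,dP_t\le12\kappa$. Using $\log x\le x-1$, we obtain
$$\mathbb E_t\log\int e^{G_t}dP_t\le\eta\langle p_t,R(q_t)\rangle+132\,\eta^2\kappa.\tag{6}$$

**Change of Measure.** Fix $\mathbf W$ with $\|W_m\|_2\le c$ for all $m$, and let $Q$ be the law of $\mathbf W+\sqrt U\mathbf Z$. The density of $U$ is $\gamma^2ue^{-\gamma u}$, so $\mathbb E[1/U]=\gamma$. By joint convexity of relative entropy,
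$$\mathrm{KL}(Q\,\|\,P_1)\le\mathbb E\,\frac{\sum_m\|W_m\|_F^2}{2U}=\frac\gamma2\sum_m\|W_m\|_F^2 .$$
On every sample path, the Donsker–Varadhan inequality and telescoping give
$$\int\sum_tG_t\,dQ-\mathrm{KL}(Q\,\|\,P_1)\le\log\int e^{\sum_tG_t}dP_1=\sum_t\log\int e^{G_t}dP_t .$$

Take expectations and apply (5) and (6). Part 2 of Lemma 2 gives $\int h_{\mathbf V}(q)\,Q(d\mathbf V)=\pi_{\mathbf W}(q)$ for every $q$, including adaptively chosen ones. Thus
$$\mathbb E\sum_t\langle\pi_{\mathbf W}(q_t)-p_t,R(q_t)\rangle\le\frac{\gamma}{2\eta}\sum_m\|W_m\|_F^2+132\,\eta\kappa T.\tag{7}$$

If $\eta=b\sqrt{M/(\kappa T)}$, the right side is at most $(\gamma/2+132)\,b\sqrt{\kappa MT}$ on $\mathbb W(b,c)$. Otherwise $b\sqrt{M/(\kappa T)}>2/5$, and the regret is at most $4T\le10b\sqrt{\kappa MT}$.

The two special cases follow from the inclusions in Section 3. The claim for unknown rank follows in the same way, by tuning with $b=c=1$ and using $\sum_m\|W_m\|_F^2\le2sM$ in (7). ∎

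## C Omitted Proofs for the Lower Bound (Theorem 4)

Let $N=\lfloor M/2\rfloor\ge M/3$. For integers $1\le K\le N$ and $n\ge1$, we construct instances in dimension $K+2n+2$ that force regret $\Omega(\min\{T,\sqrt{nKMT}\})$. Fix the absolute constants
$$\zeta=e^{-1/64},\quad c_0=\frac{(1-\zeta)^3}{144},\quad C=\frac8{c_0},\quad c_1=\frac{c_0}{4+2C},\quad\vartheta=\frac{c_1^2}2,$$
and set
$$\alpha=\min\Big\{1,\frac CM\Big\},\qquad\delta=\min\Big\{\frac12,\sqrt{\frac{\vartheta nKM}{CT}}\Big\}.$$
These choices ensure $\alpha\delta^2T/K\le\vartheta n$.

### C.1 Hard Instances

Fix a learner. If it uses internal randomness, let $p_t$ be the conditional law of $m_t$ given its observations. This is a fixed function of those observations.

**Secrets.** A *context* is a triple $x=(j,i,l)\in[K]\times[n]\times[n]$. A *secret* is a triple $\sigma=(J,u,v)\in[K]\times\{\pm1\}^n\times\{\pm1\}^n$, and its signal is
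$$y_\sigma(x)=\mathbb 1[J=j]\,u_iv_l .$$
Before play, each model $m\le N$ receives an independent uniform secret $\sigma_m=(J_m,u_m,v_m)$. The contexts $x_t=(j_t,i_t,l_t)$ are i.i.d. uniform.

**Queries.** Take orthonormal vectors $e_0$, $e_*$, $(e_j)_{j\in[K]}$, $(e_i')_{i\in[n]}$ and $(e_l'')_{l\in[n]}$. Let $\mathcal A=\{-1,1\}$. The transcripts $\mathcal H_{t-1}=(x_\tau,m_\tau,a_\tau)_{\tau<t}$ with $t\le T$ form a finite set. Fix an injection $\operatorname{tag}$ from this set into $[0,1]$. The adversary plays
$$q_t=\tfrac{\sqrt3}2e_{j_t}+\tfrac14\big(e_0+e'_{i_t}+e''_{l_t}+\operatorname{tag}(\mathcal H_{t-1})\,e_*\big),$$
which has norm at most one.

**Rewards.** Set $\Psi^*=e_0^\top$, $\Psi_m=0$, $\nu=0$, and add no noise. Then $r_t=a_t/4$. The query $q_t$ determines $x_t$ and everything the learner has observed, so it determines $p_t$. Hence
$$\chi_{t,m}=\mathbb 1[p_{t,m}\le\alpha]$$
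is a function of $q_t$ alone. We can therefore fix, before play,
$$\mu_m(q_t,a)=a\cdot\operatorname{artanh}\big(\delta\chi_{t,m}\,y_{\sigma_m}(x_t)\big)\qquad(m\le N),$$
with $\mu_m=0$ for all other queries and models. This is a valid instance with $\epsilon=\operatorname{artanh}\delta<1$. It has
$$R_m(q_t)=\tfrac\delta4\,\chi_{t,m}\,y_{\sigma_m}(x_t)\quad(m\le N),\qquad R_m(q_t)=0\quad(m>N).\tag{8}$$
Because $p_t\in\triangle$, we also have $\sum_m(1-\chi_{t,m})\le M/C$.

### C.2 The Comparator

Give score zero to each model $m>N$. Give score $f_{\sigma_m}(x)$ to each model $m\le N$, where
$$f_\sigma(x)=\mathbb 1[J=j]\log K-\tfrac1{64}\big(\mathbb 1[u_i=-1]+\mathbb 1[v_l=-1]\big).$$
Let $\pi(x)$ be the softmax of these scores.

This policy is log-quadratic in two ways. Let $E_\sigma=\{e_i':u_i=-1\}\cup\{e_l'':v_l=-1\}$ and $w=\sum_{e\in E_\sigma}e$. Both matrices
$$W_\sigma=\tfrac43(\log K)\,e_Je_J^\top-\tfrac14\sum_{e\in E_\sigma}ee^\top,\qquad W'_\sigma=\tfrac43(\log K)\,e_Je_J^\top-\tfrac18\big(e_0w^\top+we_0^\top\big)\tag{9}$$
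have quadratic form $f_\sigma(x_t)$ at $q_t$.

**Lemma 9 (Comparator's Gain).** *For every context $x$ and $m\le N$, we have $\pi_m(x)\le2K/M$. Averaging over the secrets, $\mathbb E\sum_{m\le N}\pi_m(x)\,y_{\sigma_m}(x)\ge c_0$.*

*Proof.* Fix $m\le N$, and let $z$ be the sum of the exponentiated scores of the other models. Then $z\ge M-N\ge M/2\ge K$, which gives the first claim. Each $e^{f_\sigma(x)}$ has mean at most $2$, so $\mathbb Ez\le M+N\le3M/2$.

Condition on $z$ and on $J_m=j$, and put $F(y)=y/(y+z)$. The conditional mean of $\pi_m(x)y_{\sigma_m}(x)$ is
$$\frac{F(K)-2F(K\zeta)+F(K\zeta^2)}4=\frac{zK(1-\zeta)^2(z-K\zeta)}{4(z+K)(z+K\zeta)(z+K\zeta^2)}\ge\frac{(1-\zeta)^3K}{32z},$$
where the inequality uses $K\le z$. The event $J_m=j$ has probability $1/K$ and is independent of $z$. By Jensen's inequality, $\mathbb E[\pi_m(x)y_{\sigma_m}(x)]\ge(1-\zeta)^3/(48M)$. Summing over $N\ge M/3$ models finishes the proof. ∎

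### C.3 What the Learner Can Detect

**Lemma 10 (Undetectability).** *For every $m\le N$, $t\le T$ and function $\phi=\phi(\mathcal H_{t-1},x_t)\in[0,1]$,*
$$\mathbb E\big[\phi\,\mathbb 1[J_m=j_t]\big]\le\frac{\mathbb E\phi+c_1}K,\qquad\mathbb E\big[\phi\,y_{\sigma_m}(x_t)\big]\le\frac{c_1}K .$$

*Proof.* Condition on all secrets other than $\sigma=\sigma_m$.

**Reduction to Independent Data.** Given $\sigma$, let $D=(x_\tau,B_\tau,Y_\tau)_{\tau<t}$ consist of independent triples. Here $x_\tau$ is uniform, $B_\tau$ is an independent Bernoulli$(\alpha)$ variable, and $Y_\tau$ is a sign with conditional mean $\delta B_\tau y_\sigma(x_\tau)$.

The transcript can be simulated from $D$ without knowing $\sigma$. In round $\tau$, compute $p_\tau$ from $(\mathcal H_{\tau-1},x_\tau)$ and proceed as follows.

- If $p_{\tau,m}\le\alpha$, then with probability $B_\tau p_{\tau,m}/\alpha$ set $m_\tau=m$ and $a_\tau=Y_\tau$.
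- If $p_{\tau,m}>\alpha$, then with probability $p_{\tau,m}$ set $m_\tau=m$ and let $a_\tau$ be a fair sign.
- If $m$ was not selected, draw $m_\tau$ from $p_\tau$ conditioned on $m_\tau\ne m$. Draw $a_\tau$ from that model's distribution, which is known.

Given $\sigma$, the past and $x_\tau$, model $m$ is selected with probability $p_{\tau,m}$. Its item then has mean $\delta\chi_{\tau,m}y_\sigma(x_\tau)$. So the simulated transcript has the correct law.

Let $\mathbb E_0$ refer to the law under which the $Y_\tau$ are independent fair signs. The likelihood ratio of $D$ is $L_\sigma=\prod_{\tau<t}(1+\delta B_\tau Y_\tau y_\sigma(x_\tau))$. The simulator's coins and $x_t$ are independent of $(\sigma,D)$. Hence, for any function $G$,
$$\mathbb E[\phi\,G(\sigma,x_t)]=\mathbb E_0\big[\phi\;\mathbb E_\sigma[L_\sigma G(\sigma,x_t)]\big]\le\Big(\mathbb E_0\big(\mathbb E_\sigma[L_\sigma G(\sigma,x_t)]\big)^2\Big)^{1/2}.\tag{10}$$

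**Second Moment.** Let $\tilde\sigma=(\tilde J,\tilde u,\tilde v)$ be an independent copy of $\sigma$. Define
$$\omega=\frac{\langle u,\tilde u\rangle\langle v,\tilde v\rangle}{n^2},\qquad\Lambda=\Big(1+\frac{\alpha\delta^2\omega}K\Big)^{t-1}-1 .$$
Then $\mathbb E_x[y_\sigma(x)y_{\tilde\sigma}(x)]=\mathbb 1[J=\tilde J]\,\omega/K$. It follows that $\mathbb E_0[L_\sigma L_{\tilde\sigma}]=1+\Lambda$ when $J=\tilde J$.

The choice of $\delta$ gives $|\Lambda|\le e^{\vartheta n|\omega|}-1$. The variables $\Sigma_1=\langle u,\tilde u\rangle/\sqrt n$ and $\Sigma_2=\langle v,\tilde v\rangle/\sqrt n$ are independent and 1-sub-Gaussian, and $n|\omega|\le(\Sigma_1^2+\Sigma_2^2)/2$. For an independent standard normal $g$,
$$\mathbb Ee^{\vartheta\Sigma_1^2/2}=\mathbb Ee^{\sqrt\vartheta\,g\Sigma_1}\le\mathbb Ee^{\vartheta g^2/2}=(1-\vartheta)^{-1/2}.$$
Consequently $\mathbb E|\Lambda|\le\vartheta/(1-\vartheta)\le c_1^2$.

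**First Claim.** Let $L^{(j)}=\mathbb E_\sigma[L_\sigma\mid J=j]$, so that $\mathbb E_0(L^{(j)}-1)^2=\mathbb E\Lambda\le c_1^2$. For $G=\mathbb 1[J=j_t]-1/K$,
$$\mathbb E_\sigma[L_\sigma G]=\frac1K\Big(L^{(j_t)}-\frac1K\sum_jL^{(j)}\Big).$$
Its mean square over $j_t$ is at most $K^{-3}\sum_j(L^{(j)}-1)^2$. The right side of (10) is therefore at most $c_1/K$.

**Second Claim.** For $G=y_\sigma(x_t)$, the second moment in (10) equals $K^{-2}\,\mathbb E[(1+\Lambda)\omega]$. Since $\mathbb E\omega=0$ and $|\omega|\le1$, this is at most $c_1^2/K^2$. ∎

### C.4 Completing the Proof

By (8), the round-$t$ regret against $\pi$, averaged over the secrets, is $\delta/4$ times
$$\mathbb E\sum_{m\le N}\pi_my_{\sigma_m}-\mathbb E\sum_{m\le N}\pi_m(1-\chi_{t,m})\,y_{\sigma_m}-\mathbb E\sum_{m\le N}p_{t,m}\chi_{t,m}\,y_{\sigma_m},\tag{11}$$
with all functions evaluated at $x_t$.

The first term is at least $c_0$ by Lemma 9. For the second, use $\pi_m\le2K/M$ and Lemma 10 with $\phi=1-\chi_{t,m}$. This bounds it by
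$$\frac{2K}M\sum_{m\le N}\mathbb E\big[(1-\chi_{t,m})\mathbb 1[J_m=j_t]\big]\le\frac2M\Big(\frac MC+Nc_1\Big)\le\frac{c_0}4+c_1 .$$
For the third, use Lemma 10 with $\phi=p_{t,m}\chi_{t,m}/\alpha\in[0,1]$. This bounds it by $N\alpha c_1/K\le Cc_1/2$.

Since $(1+C/2)c_1=c_0/4$, expression (11) is at least $c_0/2$. Some choice of secrets therefore forces regret at least
$$\frac{c_0\delta T}8=\Omega\big(\min\{T,\sqrt{nKMT}\}\big).$$

It remains to choose $K$, $n$ and the representation in (9).

- **Unit ball.** Take $K=n=1$. Then $\|W_\sigma\|_F\le1$.
- **Low rank.** Take $K=1$ and $n=s$. Then $W_\sigma$ has rank at most $2s$ and spectral norm at most $1/4$.
- **Nuclear norm.** Take $n=s^2$ and $K=\min\{N,\lfloor e^s\rfloor\}\ge\frac13\min\{M,e^s\}$. Then $\|W'_\sigma\|_*=\frac43\log K+\frac14\|w\|\le(\frac43+\frac{\sqrt2}4)s\le2s$.

In each case $K+2n+2\le M+2s^2+2\le d_q$. ∎

For $M=2$ we have $\alpha=1$, so no signal is ever switched off and the tag can be dropped. The factor $s$ is thus necessary for $\mathbb W_{\rm nuc}$ even with two models and i.i.d. queries.

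## D Omitted Proofs for Efficient Implementation

### D.1 Exact Regret of LPG (Theorem 6)

Let $\mathcal T=\bigoplus_{k\ge0}(\mathbb S^{d_q})^{\otimes k}$ be the Hilbert direct sum, and let $\Phi(q)=\big((qq^\top/\varrho)^{\otimes k}\big)_{k\ge0}$. Then $\langle\Phi(q),\Phi(q')\rangle=\mathsf k(q,q')$ and $\|\Phi(q)\|^2\le11$.

**Lemma 11 (Linear Representation).** *For every $\mathbf W\in\mathbb W_{\rm unit}$ there are $F_1,\dots,F_M\in\mathcal T$ with $\|F_m\|\le82/M$ and $\pi_{\mathbf W}(m\mid q)=\langle F_m,\Phi(q)\rangle$ for all queries $q$.*

*Proof.* For $F=(F^{(k)})_k\in\mathcal T$, put $\|F\|_1=\sum_k\|F^{(k)}\|\ge\|F\|$. The elements with $\|F\|_1<\infty$ form a unital Banach algebra under the product $(FG)^{(k)}=\sum_{i+j=k}F^{(i)}\otimes G^{(j)}$. Evaluation $F\mapsto\langle F,\Phi(q)\rangle$ is continuous and multiplicative on this algebra.

For $W\in\mathbb S^{d_q}$, let $\ell(W)$ have degree-one component $\varrho W$ and no other component. It evaluates to $q^\top Wq$.

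Let $\bar W=\frac1M\sum_mW_m$, $D_m=W_m-\bar W$ and $a=\|\bar W\|_F\in[0,1]$. Then
$$\sum_mD_m=0,\qquad\|D_m\|_F\le1+a,\qquad\frac1M\sum_m\|D_m\|_F^2\le1-a^2 .$$
Define $G=\frac1M\sum_m\big(e^{\ell(D_m)}-1-\ell(D_m)\big)$, so that $1+G=\frac1M\sum_me^{\ell(D_m)}$.

The function $\Gamma(x)=(e^{\varrho x}-1-\varrho x)/x^2$ has nonnegative Taylor coefficients, so it is increasing and convex on $[0,\infty)$. Moreover, $\Gamma(1)<0.81$ and $\Gamma(2)<1.27$. Hence
$$\|G\|_1\le(1-a^2)\,\Gamma(1+a)\le(1-a^2)(0.81+0.46a)\le0.81+0.46a-0.81a^2<0.9 .$$

Thus $F_m=\frac1Me^{\ell(D_m)}\sum_{k\ge0}(-G)^k$ is well defined, and $\|F_m\|_1\le10e^{2.1}/M\le82/M$. It evaluates to $e^{q^\top D_mq}/\sum_le^{q^\top D_lq}=\pi_{\mathbf W}(m\mid q)$. ∎

*Proof of Theorem 6.* Fix $\mathbf W\in\mathbb W_{\rm unit}$ and write $\pi_t=\pi_{\mathbf W}(q_t)$. Its scores lie in $[-1,1]$, so $\pi_t\in\triangle_0$. The projection property gives $\langle n_t,\pi_t-p_t\rangle\le0$, and hence $\|z_t-p_t\|\le\langle n_t,z_t-\pi_t\rangle$. Since $\|R(q_t)\|\le2\sqrt M$,
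$$\langle R(q_t),\pi_t-p_t\rangle\le\langle R(q_t),\pi_t-z_t\rangle+2\sqrt M\,\|z_t-p_t\|\le\mathbb E_t\langle g_t,\pi_t-z_t\rangle .$$

Put $F_{t,m}=\eta\sum_{\tau<t}g_{\tau,m}\Phi(q_\tau)$, so that $z_{t,m}=\langle F_{t,m},\Phi(q_t)\rangle$. Expand $\|F_{t+1,m}-F_m\|^2$, with $F_m$ from Lemma 11, and sum over $t$ and $m$. This gives
$$\sum_t\langle g_t,\pi_t-z_t\rangle\le\frac{\sum_m\|F_m\|^2}{2\eta}+\frac{11\eta}2\sum_t\|g_t\|^2 .$$
By (1) and $p_{t,m}\ge e^{-2}/M$, we have $\mathbb E_t\|g_t\|^2\le10e^2M^2+8M\le82M^2$. The regret is therefore at most
$$\frac{82^2}{2\eta M}+451\,\eta M^2T=\mathcal O(\sqrt{MT}).$$

Computing $z_t$ takes $\mathcal O(t(d_q+M))$ operations. The set $\triangle_0$ is a shifted and scaled simplex, so projection takes $\mathcal O(M\log M)$ operations by sorting. ∎

### D.2 Linearized Regret (Proposition 7)

Play $\pi_{\mathbf W_t}(q_t)$ and form DGJ's estimator
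$$\hat G_{t,m}=-r_t\big(\mathbb 1[m_t=m]-\pi_{\mathbf W_t}(m\mid q_t)\big)\,q_tq_t^\top .$$
Their Lemma 2 states that it is conditionally unbiased for $\nabla\mathcal L_t(\mathbf W_t)$ and that $\mathbb E_t\sum_m\|\hat G_{t,m}\|_2^2\le10$. Each block has rank at most one, so the same bound holds in Frobenius norm.

Start from $\mathbf W_1=0$. Let $W_{t+1,m}$ be the projection of $W_{t,m}-\eta\hat G_{t,m}$ onto the Frobenius ball of radius $b$. This projection is a rescaling and takes $\mathcal O(d_q^2)$ time. Telescoping the squared distances to a comparator gives
$$\widetilde{\mathfrak R}_T(\mathbb W(b,c))\le\frac{Mb^2}{2\eta}+5\eta T .$$
Take $\eta=b\sqrt{M/(10T)}$. ∎

### D.3 Conditional Hardness (Proposition 8)

Set $s=n$, $d_q=n+1$ and $T=n^{C'}$ with $C'=\lceil4C^2\rceil$. The assumed regret bound is then $o(T)$ as $n\to\infty$.

Given samples $(I_t,y_t)_{t\le T}$, run the learner on the queries $q_t=\frac1{k+1}(e_0+\sum_{i\in I_t}e_i)$ with $\mathcal A=\{\pm1\}$. Return the item $a_t=y_t$ if $m_t=1$, and a fresh fair sign otherwise. Return the reward $a_t/(k+1)$. Let $\bar a=\frac1T\sum_ta_t$.

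**Planted Case.** For each $w$ this is a valid instance, with $\Psi^*=e_0^\top$, $\Psi_m=0$, $\nu=\mu_2=0$ and $\mu_1(q_t,a)=a\operatorname{artanh}(\frac12\prod_{i\in I_t}w_i)$.

For $|\theta|\le1$, the comparator with $W_1=\theta\sum_{i:w_i=-1}e_ie_i^\top$ and $W_2=0$ lies in $\mathbb W_{\rm rank}$. Averaged over $w$, its recommended item has mean $\beta(\theta)/2$, where
$$\beta(\theta)=2^{-k}\sum_{j=0}^k(-1)^j\binom kj\operatorname{sig}\Big(\frac{\theta j}{(k+1)^2}\Big).$$
The function $\beta$ is odd and real-analytic, and it tends to $-2^{-k-1}$ as $\theta\to\infty$. So it does not vanish identically on $[-1,1]$, and it takes a value $\beta_k>0$ there that depends only on $k$.

The regret guarantee now gives $\mathbb E\bar a\ge\beta_k/2-o(1)$. Since $\bar a\le1$, we get $\Pr[\bar a\ge\beta_k/4]\ge\beta_k/4-o(1)$.

**Null Case.** The $a_t$ are independent fair signs, so $\Pr[\bar a\ge\beta_k/4]=o(1)$.

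Testing whether $\bar a\ge\beta_k/4$ therefore has advantage at least $\beta_k/4-o(1)$, and $C'$ does not depend on $k$. ∎
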